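# Minimizing the Movements of Spreading Points in Branching Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

In the points-spreading problem, $n$ points must be moved until every two are at distance at least $\delta$, and the largest movement is to be minimized. Li and Wang solved it in linear time for sorted points on a line or a cycle. We ask what happens when the domain branches. On trees, the problem is strongly NP-hard, even for maximum degree three. It nevertheless has a $(1+\varepsilon)$-approximation on trees that keeps the separation $\delta$ exactly and runs in time $n^{O(1/\varepsilon)}$ times a polynomial in the input length. On any network with $m$ edges and $b$ vertices of degree at least three, we solve the problem exactly with $(n+m)^{O(b+1)}$ arithmetic operations. Under the Exponential Time Hypothesis, both exponents are optimal up to constant factors, already on trees. We also show that the discrete problem Ind-Max is NP-hard on trees, which settles a question of Bilò, Gualà, Leucci and Proietti.

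## 1 Introduction

A *network* $G$ is a connected graph whose $m$ edges are segments of positive rational length. A *location* is a vertex or a position inside an edge, and $|xy|$ is the shortest-path distance between locations $x$ and $y$. A *junction* is a vertex of degree at least three.

The input of the *points-spreading* problem consists of $G$, a rational $\delta>0$, and $n\ge2$ points $p_1,\dots,p_n$ at rational locations $x_1,\dots,x_n$, which may coincide. A *configuration* assigns a location $y_i$ to each $p_i$. It is *feasible* if $|y_iy_j|\ge\delta$ for all $i\ne j$, and its *cost* is $\max_i|x_iy_i|$. We seek a feasible configuration of minimum cost $d_{opt}$, with $d_{opt}=\infty$ if none exists. Only the final locations are constrained, so points may pass one another.

Li and Wang [17] gave $O(n)$ time algorithms for sorted points on a line or a cycle. They push all points greedily in one direction and then shift them back by half of the largest movement. This relies on an order of the points and on a shift that preserves distances, and a junction destroys both. How much does branching cost? To our knowledge, the continuous problem has not been studied on any network with a junction. We prove the following, where ETH is the Exponential Time Hypothesis and poly is a fixed polynomial in the input length.

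- On trees, a feasible configuration of cost at most $(1+\varepsilon)d_{opt}$ can be found in $n^{O(1/\varepsilon)}\cdot\mathrm{poly}$ time (Theorem 4).
- On networks with $b$ junctions, the problem can be solved exactly with $(n+m)^{O(b+1)}$ arithmetic operations (Theorem 8).
- The problem is strongly NP-hard on trees, even of maximum degree three (Theorem 15). Under ETH, the exponent cannot be reduced to $o(1/\varepsilon)$ in the first result or to $o(b)$ in the second, even on trees (Theorems 12 and 14).

### 1.1 Related Work

Demaine et al. [5] introduced the problem in the plane. Dumitrescu and Jiang [6] solved it on a line and a cycle by linear programming, before the work of Li and Wang. Later papers minimize the total movement on a line [10] and a cycle [14], and relate spreading to connectivity maintenance on these two domains [13].

The closest work on branching domains is by Bilò et al. [1]. Their problem *Ind-Max* is the discrete analogue of ours: edges have unit length, $\delta=2$, and the points start and end at vertices. They proved that it is NP-hard on bipartite graphs and polynomial on paths. They also approximated it within an additive error of one whenever a maximum independent set can be computed. On trees they minimized the total movement in polynomial time, but left the complexity of Ind-Max open. Theorem 12 resolves it.

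Without initial locations one obtains the *dispersion* problem. It is polynomial on trees [2, 8] and on unit-length networks of bounded treewidth [12], so our hardness results come from the bound on movement. Dispersion is NP-hard on general networks [11]. There, even finding a feasible configuration is NP-hard, and Theorem 4 cannot extend to them unless P = NP. Geft's hardness results for pebble motion on trees [9] concern a different model, in which moving objects obstruct each other.

### 1.2 Our Approaches

On a tree, we first push the points away from the root, a familiar idea for dispersion on trees. This leaves polynomially many candidate locations. We then round the distances that measure movement, but not those that measure separation. A subtree is thereby summarized by $O(1/\varepsilon)$ counters and one exact distance.

On a network with $b$ junctions, at most $b$ points end closer than $\delta/2$ to a junction. Once they are fixed, an exchange argument and the greedy step of [17] describe each segment between junctions by three capacities, and a maximum flow places all other points. The special points and the optimal cost are found together at a vertex of a hyperplane arrangement.

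For the lower bounds, we put all points on one path attached to the root. The problem then asks for a separated set that has sufficiently many members within each of several depths. These requirements compete with one another.

Section 2 gives the approximation scheme, Section 3 the exact algorithm, and Section 4 the lower bounds. Throughout, $\Lambda$ is the total edge length, so $d_{opt}\le\Lambda$ whenever $d_{opt}$ is finite. A set of locations is *separated* if its pairwise distances are at least $\delta$.

## 2 The Points-Spreading Problem on a Tree

Let $G$ be a tree rooted at a vertex $r$. The *depth* of a location $x$ is $h(x)=|rx|$. Its *ancestors* are the locations on the path from $x$ to $r$, including $x$. Let $x\wedge y$ be the deepest common ancestor of $x$ and $y$, so that $|xy|=h(x)+h(y)-2h(x\wedge y)$.

### 2.1 Observations

Fix $d>0$. A location is a *stop* if it is a vertex without children or lies at distance exactly $d$ from some $x_i$. A *site* is an ancestor of a stop at distance $j\delta$ from it, for some integer $0\le j<n$. Each edge contains at most two locations at distance $d$ from a given $x_i$. Hence there are $O(n^2m)$ sites, and they can be listed in polynomial time.

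**Lemma 1** *If $d\ge d_{opt}$, then some feasible configuration of cost at most $d$ uses only sites.*

**Proof.** The feasible configurations of cost at most $d$ form a nonempty compact set. Choose one that maximizes $\sum_i h(y_i)$.

Suppose $y_i$ is not a stop. Then $|x_iy_i|<d$, and $y_i$ can be moved slightly downwards. This increases its distance to every $y_j$ that is not its descendant. By maximality, some descendant $y_j$ must be at distance exactly $\delta$ from $y_i$. Repeat the argument with $y_j$. The depth increases each time, so we reach a stop after at most $n-1$ steps. □

For $\sigma>0$, define the rounded depth and rounded distance
$$\lambda(x)=\lfloor h(x)/\sigma\rfloor,\qquad \rho(x,y)=\lambda(x)+\lambda(y)-2\lambda(x\wedge y).$$

**Lemma 2** *Let $\kappa$ be a positive integer and $\sigma=d/\kappa$. If $|xy|\le d$, then $\rho(x,y)\le\kappa+1$. If $\rho(x,y)\le\kappa+1$, then $|xy|<(1+3/\kappa)d$.*

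**Proof.** Each error $h-\sigma\lambda$ lies in $[0,\sigma)$, so $\sigma\rho(x,y)$ and $|xy|$ differ by less than $2\sigma$. Both claims follow, since $\rho(x,y)$ is an integer. □

### 2.2 A Dynamic Programming Algorithm

**Lemma 3** *Given a finite set $Z$ of locations, $\sigma>0$, and an integer $R\ge1$, we can find in $n^{O(R)}\cdot\mathrm{poly}$ time a feasible configuration with $y_i\in Z$ and $\rho(x_i,y_i)\le R$ for all $i$, or report that none exists.*

**Proof.** We first build a binary tree $B$. Using edges of length zero, attach a *point leaf* at $x_i$ for each $i$ and a *site leaf* at each member of $Z$. Delete the subtrees containing no such leaf. Split nodes with more than two children by edges of length zero, and suppress nodes with one child. Then $B$ has $O(n+|Z|)$ nodes, each with a location in $G$. The lowest common ancestor of leaves $x,y$ is located at $x\wedge y$.

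The *offset* at a node $v$ of a leaf $x$ below $v$ is $\lambda(x)-\lambda(v)$. A *partial solution* at $v$ consists of a separated set $Y$ of at most $n$ site leaves below $v$, together with a matching between some point leaves below $v$ and some members of $Y$. We require $\rho\le R$ for each matched pair. We also require offset at most $R$ for each unmatched point leaf below $v$ and each unmatched member of $Y$.

The *signature* of a partial solution is a pair of vectors in $\{0,\dots,n\}^{R+1}$. They count, by offset, the unmatched point leaves and the unmatched members of $Y$. The signature determines $|Y|$. The *clearance* is the distance from $v$ to $Y$, or $\infty$ if $Y$ is empty. For each attainable signature at $v$, we store a partial solution of maximum clearance.

This is immediate at a leaf. If $v$ has children $v_1,v_2$, we process each pair of their stored solutions as follows.

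1. Let $g_1,g_2$ be the two clearances, and put $g_j'=g_j+|vv_j|$. Discard the pair if $g_1'+g_2'<\delta$ or if it has more than $n$ sites in total.
2. Add $\lambda(v_j)-\lambda(v)$ to the offsets of the unmatched leaves from $v_j$. Discard the pair if one of them exceeds $R$.
3. Try every choice of how many unmatched points and unmatched sites of each offset to match now. Keep a choice if these leaves can be paired so that the offsets in each pair sum to at most $R$. This is a bipartite matching test. The result has clearance $\min\{g_1',g_2'\}$.

Every result is a partial solution. Indeed, Step 1 tests the separation between the two subtrees exactly, and the rounded distance of two leaves below $v$ is at most the sum of their offsets.

Conversely, take any partial solution at $v$ and remove the matched pairs that have one leaf below each child. For each such pair, the offsets at $v$ sum to its rounded distance, which is at most $R$. We therefore obtain partial solutions at $v_1$ and $v_2$. By induction, the stored solutions with the same signatures have clearances at least as large. They pass Steps 1 and 2, and one choice in Step 3 restores the original signature, with no smaller clearance.

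The required configurations are the partial solutions at the root with zero signature. Each node examines at most $(n+1)^{6(R+1)}$ combinations, which gives the time bound. □

It remains to choose $d$. If the input is feasible, we return it. Otherwise $d_{opt}\ge d_0$, where
$$d_0=\tfrac12\Big(\delta-\min_{i\ne j}|x_ix_j|\Big)>0.$$
Let $\kappa=\lceil7/\varepsilon\rceil$. Try $d=d_0(1+1/\kappa)^j$ for $j=0,1,\dots$, up to the first value that is at least $\Lambda$. For each $d$, apply Lemma 3 to its sites, with $\sigma=d/\kappa$ and $R=\kappa+1$. There are at most $\kappa\cdot\mathrm{poly}$ trials.

By Lemmas 1 and 2, every trial with $d\ge d_{opt}$ succeeds. The first success thus has $d\le(1+1/\kappa)d_{opt}$, and its cost is at most
$$(1+3/\kappa)(1+1/\kappa)\,d_{opt}\le(1+\varepsilon)\,d_{opt}.$$
If no trial succeeds, there is no feasible configuration. We have proved the following.

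**Theorem 4** *On a tree, for any $0<\varepsilon\le1$, one can compute a feasible configuration of cost at most $(1+\varepsilon)d_{opt}$, or report that no feasible configuration exists, in $n^{O(1/\varepsilon)}\cdot\mathrm{poly}$ time.*

**Remark:** Take $Z$ to be the vertex set, $\sigma=1$, and $R=D\ge1$. Lemma 3 then decides in $n^{O(D)}\cdot\mathrm{poly}$ time whether an instance of Ind-Max on a tree has value at most $D$.

## 3 The Points-Spreading Problem on a Network with Few Junctions

Now $G$ may contain cycles. Let $b$ be its number of junctions. If there is none, we declare an arbitrary vertex to be a junction, so that $b\ge1$.

Cutting $G$ at its junctions gives at most $m$ segments, called *branches*. An end of a branch that lies at a junction is a *port*. We identify a branch $e$ of length $\ell$ with $[0,\ell]$, and write $u,v$ for the vertices at coordinates $0,\ell$ (possibly $u=v$). For any location $x$ and any $y\in e$,
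$$|xy|=\min\{\,|xu|+y,\ \ |xv|+\ell-y,\ \ |\alpha-y|\,\},\tag{1}$$
where the last term is present only if $x$ lies on $e$, at coordinate $\alpha$.

### 3.1 Observations

A *pattern* is a list of $s\le b$ distinct points, each with an associated port. Given a pattern, consider vectors $(z,d)=(z_1,\dots,z_s,d)$, where $0\le d\le\Lambda$ and each $z_t\ge0$ is at most $\delta/2$ and at most the length of the corresponding branch. The $t$-th *anchor* is the location reached by walking distance $z_t$ from the $t$-th port along its branch.

A location is *free* if it is at distance at least $\delta$ from every anchor and at least $\delta/2$ from every junction. The vector $(z,d)$ is *good* if some feasible configuration of cost at most $d$ puts the listed points at their anchors and all *remaining* points at free locations.

**Lemma 5** *For each pattern, the good vectors form a compact set. The smallest $d$ in any good vector of any pattern is $d_{opt}$.*

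**Proof.** The conditions on $(z,d)$ and the configuration are non-strict inequalities between continuous functions on a compact space. The good vectors are a projection of their solution set, which proves compactness.

Every good vector has $d\ge d_{opt}$. Conversely, in an optimal configuration each junction is at distance less than $\delta/2$ from at most one point. List the points that are this close to a junction, each with a port through which it reaches a nearest junction. All other points are at free locations. This gives a good vector with $d=d_{opt}$. □

**Observation 1** *The free locations of a branch $e$ form an interval $[A_e,B_e]$, which is empty if $A_e>B_e$. Two free locations are at distance at least $\delta$ if and only if they lie on different branches or their coordinates differ by at least $\delta$.*

**Proof.** By (1), the lower bounds on a free coordinate of $e$ are:

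- $0$, and also $\delta/2$ if $u$ is a junction;
- $\delta-|au|$ for each anchor $a$;
- $z_t+\delta$ for each anchor whose port is the end $0$ of $e$.

In the last case no free location precedes the anchor, because $z_t\le\delta/2$. Let $A_e$ be the maximum of these bounds. The other conditions are the symmetric upper bounds, and $B_e$ is their minimum.

A path between free locations that meets a junction has length at least $\delta$. Every other path stays inside one branch. This proves the second claim. □

### 3.2 Placing the Remaining Points

Fix a pattern and a vector $(z,d)$. A remaining point is *confined* to $e$ if it starts on $e$ at a coordinate $\alpha$ with $d<\alpha<\ell-d$. It can reach exactly the interval $[\alpha-d,\alpha+d]$. All other remaining points are *mobile*.

For a mobile point $p$ starting at $x$ and any branch $e$, define
$$\pi(p,e)=\begin{cases}\alpha+d&\text{if $x$ is interior to $e$, at a coordinate }\alpha\le d,\\ d-|xu|&\text{otherwise,}\end{cases}$$
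$$\pi'(p,e)=\begin{cases}\alpha-d&\text{if $x$ is interior to $e$, at a coordinate }\alpha\ge\ell-d,\\ \ell-d+|xv|&\text{otherwise.}\end{cases}$$
By (1), $p$ can reach $y\in e$ if and only if $y\le\pi(p,e)$ or $y\ge\pi'(p,e)$. Moreover, $\pi(p,e)\le2d$ and $\pi'(p,e)\ge\ell-2d$.

For $1\le q\le n$, the $q$-th *left slot* of $e$ has coordinate $A_e+(q-1)\delta$. It is *available* to $p$ if this number is at most $\pi(p,e)$. The $q$-th *right slot* has coordinate $B_e-(q-1)\delta$, and is available to $p$ if this number is at least $\pi'(p,e)$. Slots are formal objects, and their coordinates may lie outside $[0,\ell]$.

Let $\alpha_1\le\dots\le\alpha_k$ be the starting coordinates of the points confined to $e$. A pair $(i,j)$ of nonnegative integers is *admissible* for $e$ if
$$\alpha_t-d+(t'-t)\delta\le\alpha_{t'}+d\qquad(1\le t<t'\le k),\tag{2}$$
$$A_e+(i+t-1)\delta\le\alpha_t+d\qquad(1\le t\le k),\tag{3}$$
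$$\alpha_t-d\le B_e-(j+k-t)\delta\qquad(1\le t\le k),\tag{4}$$
$$A_e+(i+j+k-1)\delta\le B_e\qquad(\text{if }i+j+k\ge1).\tag{5}$$
Condition (2) is the criterion of Li and Wang for the line. The others account for the points that use the two ends of the branch.

**Lemma 6** *The remaining points can be moved by at most $d$ to free locations with pairwise distances at least $\delta$ if and only if the mobile points can be assigned to distinct available slots so that, on every branch, the numbers of used left and right slots form an admissible pair.*

**Proof.** Suppose such a movement exists, and consider the points that end on a branch $e$. Call a mobile point $p$ ending at $y$ a *left point* if $y\le\pi(p,e)$, and a *right point* otherwise. Keep these labels fixed. We claim that the occupied locations can be reassigned so that the left points come first, then the confined points in their initial order, and then the right points.

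Suppose two consecutive points, at $y<y'$, violate this order. We exchange them. A left point moves left and a right point moves right, so their defining inequalities $y\le\pi$ and $y\ge\pi'$ persist. If a confined point moves from $y$ to the location $y'$ of a left point, then
$$\alpha-d\le y<y'\le2d<\alpha+d,$$
so it can reach $y'$. An exchange with a right point is symmetric. Two confined points can be exchanged because their reachable intervals have equal length. Repeated exchanges prove the claim.

Now move the $i$ left points, in order, to the first $i$ left slots. None of them moves right, so these slots are available to them. Treat the $j$ right points symmetrically. The confined points lie in order in $[A_e+i\delta,\,B_e-j\delta]$ with gaps of at least $\delta$, which gives (2)–(4). Since all $i+j+k$ points fit in $[A_e,B_e]$, (5) holds too.

Conversely, suppose an assignment is given. On each branch, move the assigned points in order to the first $i$ left slots and the first $j$ right slots. Availability is preserved. Put $y_0=A_e+(i-1)\delta$, and place the confined points greedily, as in [17], at
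$$y_t=\max\{\alpha_t-d,\ y_{t-1}+\delta\}.$$
Thus $y_t$ is the maximum of $A_e+(i+t-1)\delta$ and the numbers $\alpha_{t'}-d+(t-t')\delta$ with $t'\le t$. Conditions (2) and (3) give $y_t\le\alpha_t+d$. If the branch receives any point, (4) and (5) give $y_k\le B_e-j\delta$. Hence all its points lie in $[A_e,B_e]$ with gaps of at least $\delta$. Observation 1 completes the proof. □

**Lemma 7** *One can test whether $(z,d)$ is good, and if so find a corresponding configuration, with $(n+m)^{O(1)}$ arithmetic operations.*

**Proof.** First check the bounds on $(z,d)$, the distances between anchors, and the distance from each listed point to its anchor. Also check that $(0,0)$ is admissible for every branch. Reject if any check fails.

By (2)–(5), each branch now has integers $I_e,J_e,K_e\in\{0,\dots,n\}$ such that a pair with $i+j\le n$ is admissible exactly when $i\le I_e$, $j\le J_e$ and $i+j\le K_e$. We find them by trying all values.

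Build a flow network in which each mobile point supplies one unit and has arcs to its available slots. Each left slot of $e$ has an arc of capacity one to a left node of $e$, and similarly on the right. These two nodes have arcs of capacities $I_e$ and $J_e$ to a common node, which has an arc of capacity $K_e$ to the sink. Integral flows that route all supply are precisely the assignments of Lemma 6. □

### 3.3 Finding the Anchors

Fix a pattern. The test of Lemma 7 depends on $(z,d)$ only through comparisons. Each compared quantity is formed by maxima and minima from a list $\mathcal F$ of affine functions of $(z,d)$. It suffices to put the following functions in $\mathcal F$, each shifted by $q\delta$ for every integer $|q|\le2n$:

- $0$, $\delta/2$, $\Lambda$, the branch lengths, the variables $z_t$, and $d$;
- the affine terms obtained by expanding (1) for the distance from an anchor to another anchor or to an input location;
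- the affine terms in each $A_e$ and $B_e$;
- all expressions $\alpha\pm d$, $d-|xu|$ and $\ell-d+|xv|$ arising from input points and branches.

This list has size $(n+m)^{O(1)}$. Consider the arrangement in $\mathbb R^{s+1}$ of all hyperplanes $f=f'$, where $f,f'\in\mathcal F$ and $f-f'$ is not constant. On each relatively open face, every comparison has a constant outcome. The good vectors are therefore a union of faces.

By Lemma 5 this union is compact, so the closure of each of its faces is a polytope of good vectors. If good vectors exist, the minimum of $d$ is thus attained at a vertex of the arrangement.

We enumerate all systems of $s+1$ hyperplanes with a unique common point, and test that point by Lemma 7. There are $(n+m)^{O(b)}$ systems for each of the at most $(b+1)(2mn)^b$ patterns. All numbers involved have polynomial length. By Lemma 5, the best configuration found is optimal, and none is found exactly when $d_{opt}=\infty$.

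**Theorem 8** *On a network with $m$ edges and $b\ge0$ junctions, the points-spreading problem can be solved exactly with $(n+m)^{O(b+1)}$ arithmetic operations. In particular, it is solvable in strongly polynomial time for every fixed $b$.*

**Remark:** The degrees of the junctions and the number of cycles are unrestricted. We have not optimized the constant in the exponent, and on a line or a cycle the algorithms of [17] are much faster.

## 4 Lower Bounds on Trees

We use three known facts.

- Under ETH there is $\gamma>0$ such that 3-SAT with $V$ variables and $M$ clauses cannot be solved in $O(2^{\gamma(V+M)})$ time [15].
- Deciding whether $g$ sets from a given family cover the universe (*Set Cover*) is W[2]-hard with parameter $g$. Under ETH, it has no $f(g)N^{o(g)}$ time algorithm for any computable $f$, where $N$ is the input size [4].
- *Numerical Matching with Target Sums* is strongly NP-complete [7]. Its input consists of positive integers $\alpha_i,\beta_i,\tau_i$ for $1\le i\le q$. It asks whether the $\alpha$'s can be paired with the $\beta$'s so that the pair sums are $\tau_1,\dots,\tau_q$.

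### 4.1 Preliminaries

A *handle* of a rooted tree is a path from the root $r$ to a leaf that meets the rest of the tree only in $r$. Let $0<t_0<\dots<t_k=D$, and suppose the handle has length between $D-t_0$ and $D$. For a finite set $Y$ of locations, let $N_j(Y)$ count the members of $Y$ that lie on the handle or have depth at most $t_j$.

Given integer *demands* $f_0,\dots,f_k$ with $f_0\ge2$, we place points of classes $0,\dots,k$ on the handle. Points of class $j$ start at depth $D-t_j$. We choose the class sizes so that classes $0,\dots,j$ together contain $\max\{f_0,\dots,f_j\}$ points.

**Lemma 9** *These points can be moved by at most $D$ to distinct members of $Y$ if and only if $N_j(Y)\ge f_j$ for all $j$.*

**Proof.** A point of class $j$ reaches exactly the handle and the locations of depth at most $t_j$. These regions are nested. By Hall's theorem, the movement exists exactly when $N_j(Y)\ge\max\{f_0,\dots,f_j\}$ for all $j$. Since $N_j(Y)$ is nondecreasing in $j$, this is the stated condition. □

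The next lemma transfers hardness from Ind-Max to the continuous problem, with a gap. Related rounding arguments for dispersion appear in [11, 12].

**Lemma 10** *Consider a tree with unit edge lengths, points at vertices, and $\delta=2$. For an integer $D\ge0$, the following are equivalent: (i) Ind-Max has value at most $D$; (ii) $d_{opt}\le D$; (iii) $d_{opt}<D+1/2$.*

**Proof.** Only (iii)⇒(i) needs proof. Take a feasible configuration of cost at most $D+\eta$, with $0\le\eta<1/2$. Color the vertices properly in black and white. If $y_i$ is within $\eta$ of a white vertex, move it there. Otherwise, move it to the black endpoint of its edge, a distance of less than $1-\eta$.

Two points sent to the same vertex were at distance less than $2$. Two points sent to adjacent vertices were at distance less than $\eta+1+(1-\eta)=2$. Neither is possible, so the new configuration is feasible.

If both endpoints of the edge containing $y_i$ are within $D$ of $x_i$, the new movement is at most $D$. Otherwise, the nearer endpoint is at distance exactly $D$ from $x_i$, and $y_i$ is within $\eta$ of it. Our rule sends $y_i$ to this endpoint, whatever its color. □

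### 4.2 Trees with Unit Edge Lengths

We pass through the following *selection problem*. The input consists of vectors $a_1,\dots,a_q\in\{0,\dots,U\}^k$, a nonnegative integer vector $\beta$, and an integer $1\le K\le q$. The question is whether some set $I$ of exactly $K$ indices satisfies $\sum_{i\in I}a_i\le\beta$ in every coordinate.

We build a tree with unit edge lengths and set $\delta=2$. The root has a handle of length $2k-1$ and $q$ further children $u_1,\dots,u_q$. A *prong of type $j$*, for $1\le j\le k$, is a path of $2j$ new vertices hanging from some $u_i$. Its vertices have depths $2,\dots,2j+1$. Put
$$w_{i,s}=1+a_{i,s}+(k-s)U\qquad(1\le s\le k).$$
These numbers are nonincreasing in $s$. We can therefore attach prongs to $u_i$ so that exactly $w_{i,s}$ of them have type at least $s$. The tree has $O(qk^2U)$ vertices.

Let $C_s$ be the sum of $\min\{j,s\}$ over all prongs, where $j$ is the type of the prong. Place the points as in Lemma 9, with
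$$t_0=1,\qquad f_0=k+K,$$
$$t_s=2s,\qquad f_s=k+C_s-\beta_s-K(k-s)U\qquad(1\le s\le k).$$
Thus $D=2k$, and all points start at vertices.

**Lemma 11** *This instance has a feasible configuration at vertices. Its Ind-Max value is at most $2k$ if and only if the selection problem has a solution.*

**Proof.** Let $Y$ be an independent set of vertices, and let $I=\{i:u_i\in Y\}$. The handle has $2k$ vertices including $r$, so it contains at most $k$ members of $Y$. Hence
$$N_0(Y)\le k+|I|.\tag{6}$$

Fix $s\ge1$. A prong of type $j<s$ contains at most $j$ members. A prong of type $j\ge s$ contains at most $s$ members of depth at most $2s$, and at most $s-1$ if it hangs from a member of $Y$. Therefore
$$N_s(Y)\le k+|I|+C_s-\sum_{i\in I}w_{i,s}=k+C_s-\sum_{i\in I}\big(a_{i,s}+(k-s)U\big).\tag{7}$$

For every $I$, one independent set $Y_I$ attains equality in (6) and in (7) for all $s$. It consists of the handle vertices of odd depth, the vertices of odd depth in the subtree of $u_i$ for $i\in I$, and those of even depth in the subtree of $u_i$ for $i\notin I$.

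If $I$ solves the selection problem, then $Y_I$ meets all demands. Conversely, suppose $Y$ meets all demands. Then $|I|\ge K$ by (6), and (7) gives
$$\sum_{i\in I}\big(a_{i,s}+(k-s)U\big)\le\beta_s+K(k-s)U\qquad\text{for all }s.$$
All summands are nonnegative, so any $K$ elements of $I$ solve the selection problem. Lemma 9 now gives the equivalence.

Finally, $Y_{\{1,\dots,q\}}$ has $k+q+C_k\ge\max_s f_s=n$ members, so a feasible configuration exists. □

We next encode a 3-CNF formula with $V$ variables and $M$ clauses, adapting the textbook reduction to Subset Sum [3]. There is one digit for each variable, and a *selector* digit and a *count* digit for each clause. This makes $L=V+2M$ digits.

Each literal gives an item with a 1 in the digit of its variable and in the count digit of each clause containing it. Each clause gives three items, with a 1 in its selector digit and with $0$, $1$, $2$, respectively, in its count digit. All other entries are zero. The target is 3 in every count digit and 1 in every other digit.

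Some set of items sums to the target exactly when the formula is satisfiable, and every such set has $K=V+M$ items. In each digit, the entries of all items sum to at most 6.

We now pack digits into larger numbers, a standard device in lower bounds for integer programs with few constraints (see, e.g., [16]). For an integer $g\ge1$, split the digits into $g$ blocks of size at most $\lceil L/g\rceil$. Read each block in base 7, and put $U=7^{\lceil L/g\rceil}$. Each block gives two coordinates. An item of value $v$ in the block receives the entries $v$ and $U-v$. If the target has value $\tau$ in the block, the two bounds are $\tau$ and $KU-\tau$.

For a set of $K$ items, the two inequalities say that the block sums to exactly $\tau$. No carries occur, so the selection problem is solvable exactly when the formula is satisfiable. Since $k=2g$, Lemmas 10 and 11 yield an instance with
$$n+m=O\big(Lg^2\,7^{\lceil L/g\rceil}\big)$$
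such that $d_{opt}\le4g$ if the formula is satisfiable, and $d_{opt}\ge4g+1/2$ otherwise.

**Theorem 12** *Ind-Max is NP-hard on trees. The points-spreading problem is NP-hard on trees with unit edge lengths, $\delta=2$, and all input points at vertices. Under ETH, there is $c>0$ such that, for every sufficiently small fixed $\varepsilon>0$, no $O((n+m)^{c/\varepsilon})$ time algorithm gives a $(1+\varepsilon)$-approximation on these instances.*

**Proof.** For $g=L$ the reduction takes polynomial time, which proves both NP-hardness claims.

Fix $\varepsilon\le1/16$ and let $g=\lceil1/(8\varepsilon)\rceil-1$. Then $g\ge1/(16\varepsilon)$ and $(1+\varepsilon)4g<4g+1/2$. The cost of a $(1+\varepsilon)$-approximation therefore reveals whether the formula is satisfiable. Building the instance, running the supposed algorithm, and evaluating its output would take time
$$L^{O_\varepsilon(1)}\,7^{(c/\varepsilon+O(1))L/g}\le L^{O_\varepsilon(1)}\,7^{(16c+O(\varepsilon))L}.$$
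As $L\le2(V+M)$, this contradicts ETH when $c$ and $\varepsilon$ are small enough. □

**Remark:** For the continuous problem, coinciding input points are inessential. Moving them along the handle to distinct locations, each by less than $1/8$, changes $d_{opt}$ by less than $1/8$ and leaves a gap of $1/4$.

### 4.3 Trees with Few Junctions

Take an instance of Set Cover with sets $S_0,\dots,S_W\subseteq\{1,\dots,k\}$, where $W\ge1$ and $1\le g\le W+1$. We write $[\,\cdot\,]$ for the indicator of a condition. For $1\le s\le k$ and $0\le y\le W$, put
$$\varphi_0(y)=0,\qquad\varphi_s(y)=[s\in S_y],\qquad\mu_{s,y}=1+\varphi_s(y)-\varphi_{s-1}(y)\in\{0,1,2\}.$$

Let $\delta=8W$ and $c=\delta/2$. The root $r$ has a handle of length $c+k\delta$ and $g$ identical gadgets. Gadget $i$ has a *stem* of length $W$ from $r$ to a vertex $u_i$, and a *link* of length $\delta-W$ from $u_i$ to a vertex $v_i$. For each $(s,y)$, it also has $\mu_{s,y}$ *pairs of type* $(s,y)$. Each pair consists of two pendant edges:

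- a *$u$-prong* of length $c+y+s\delta$ at $u_i$;
- a *$v$-prong* of length $c+W-y+(s-1)\delta$ at $v_i$.

The tree has at most $2g+1$ junctions. The position of one point on each link will select a set.

For $0\le j\le k$, let $t_j=c+2W+j\delta$ and
$$C_j=k+1+g\Big(1+j+\sum_{s,y}\mu_{s,y}\min\{2j+1,\,2s\}\Big).$$
Place the points as in Lemma 9, with $D=t_k$, $f_0=C_0$, and $f_j=C_j+1$ for $j\ge1$. The size of the instance and all its numbers are polynomially bounded.

**Lemma 13** *We have $d_{opt}\le D$ if and only if $g$ of the sets, with repetition allowed, cover $\{1,\dots,k\}$.*

**Proof.** For $z=(z_1,\dots,z_g)\in\{0,\dots,W\}^g$, define a set $Y_z$ as follows. On link $i$, take the location at distance $c-z_i$ from $u_i$. On the handle and on each prong, take as many locations as fit at spacing $\delta$. They start at distance $c$ from $r$ on the handle, at distance $c+z_i$ from $u_i$ on a $u$-prong, and at distance $c+W-z_i$ from $v_i$ on a $v$-prong.

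This set is separated. The member on a link is at distance exactly $\delta$ from the starting positions on the prongs of its gadget. Members on prongs are at distance at least $c$ from the attachment vertex, and all members have depth at least $c$.

Consider a pair of type $(s,y)$ in gadget $i$, and count its members of depth at most $t_j$. If $j<s$, its $u$-prong and $v$-prong contribute $j+1$ and $j$. If $j\ge s$, they contribute $s+[z_i\le y]$ and $s-1+[z_i\ge y]$, for a total of $2s+[z_i=y]$. The handle contributes $k+1$, and each link contributes one. Since $\sum_{s\le j}\mu_{s,z_i}=j+\varphi_j(z_i)$, we get
$$N_j(Y_z)=C_j+\sum_{i=1}^g\varphi_j(z_i).\tag{8}$$
So $Y_z$ meets all demands exactly when $S_{z_1},\dots,S_{z_g}$ form a cover. By Lemma 9, it remains to show that if any separated set $Y$ meets all demands, then so does some $Y_z$.

The handle contains at most $k+1$ members of $Y$. Let $E\ge1$ be the number of pairs in a gadget, so that $f_0=k+1+g(1+E)$. A member on a stem would be within $W+t_0<\delta$ of every location of depth at most $t_0$. This would give $N_0(Y)\le k+2<f_0$, so the stems, including their endpoints, are empty.

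Each link and each $u$-prong contains at most one member of depth at most $t_0$, and the $v$-prongs contain none. Thus $N_0(Y)\ge f_0$ forces one such member on every link and every $u$-prong. In gadget $i$, these members are within $c+W$ of $u_i$ and at least $\delta$ apart. Hence the member on the link is at distance $c-\xi_i$ from $u_i$, for some real $\xi_i$ with $|\xi_i|\le W$. The link is shorter than $\delta$, so it has no other member.

Members on a $u$-prong are consequently at distance at least $c+\xi_i$ from $u_i$. Members on a $v$-prong are at distance at least $c+W-\xi_i$ from $v_i$. Since $2W<\delta$, the two prongs of a pair of type $(s,y)$ contain at most $j+1$ and $j$ members of depth at most $t_j$, respectively. In total, they contain at most $s+[\xi_i\le y]$ and $s-1+[\xi_i\ge y]$ members.

Put $z_i=\max\{0,\lceil\xi_i\rceil\}$. For every integer $y\ge0$, we have $[\xi_i\le y]=[z_i\le y]$ and $[\xi_i\ge y]\le[z_i\ge y]$. Comparing the counts gives $N_j(Y)\le N_j(Y_z)$ for all $j$, as required. □

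Since $b\le2g+1$, the known bounds for Set Cover give the following.

**Theorem 14** *On trees with $b$ junctions, deciding whether $d_{opt}\le D$ is W[2]-hard with parameter $b$, even for polynomially bounded integer data. Under ETH, it has no $f(b)(n+m)^{o(b)}$ time algorithm for any computable function $f$.*

### 4.4 Trees of Maximum Degree Three

The preceding constructions use large degrees and movements longer than $\delta$. Neither is needed for NP-hardness.

**Theorem 15** *Deciding whether $d_{opt}\le D$ is strongly NP-hard on trees of maximum degree three, even if $D<\delta$ and all points start on one edge.*

**Proof.** Take an instance of Numerical Matching with Target Sums. We may assume $\sum\alpha_i+\sum\beta_i=\sum\tau_i$. Let $U$ be one more than its largest number, and form the $2q$ *weights* $\alpha_i+U$ and $\beta_i+3U$.

The instance is solvable exactly when the weights can be split into pairs so that pair $i$ has sum at least $\tau_i+4U$. Indeed, the totals force equality for every pair, and a sum between $4U$ and $5U$ needs one weight of each kind.

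Set $\delta=20U$ and $D=14U$. Attach to the root a handle, consisting of one edge of length $4U$, and a path with vertices at depths $1/q,2/q,\dots,1$. From the $i$-th of these vertices, hang an edge ending at a vertex $u_i$ of depth $(\tau_i+4U)/2$. Attach two prongs of length $\delta$ to each $u_i$. For each weight $w$, put a point on the handle at depth $4U-w$. Outside the handle, this point reaches exactly the depths up to $\delta/2+w$.

Suppose the pairs exist. Send the points of pair $i$ to the two prongs of $u_i$, each as deep as it can go. Two points of weights $w,w'$ below the same $u_i$ are at distance $\delta+w+w'-(\tau_i+4U)\ge\delta$. Otherwise, their distance is at least $\delta+w+w'-2\ge\delta$.

Conversely, consider a feasible configuration of cost at most $D$. All its points have depth at most $14U$, so no prong contains two of them. A point outside the prongs would have depth at most $4U$, and would be within $18U<\delta$ of every other point. Hence each of the $2q$ prongs contains exactly one point. The weights $w,w'$ below $u_i$ satisfy
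$$\delta\le(\delta/2+w)+(\delta/2+w')-(\tau_i+4U),$$
so they form the required pair.

Multiplying all lengths by $2q$ makes the data integers bounded by a polynomial in $q$ and $U$. □
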